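# Almost convexity via the topology of sections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether almost convexity can be recognized from the topology of sections, as the convexity of compact sets can by Aumann's theorem. Let $C\subseteq\mathbb{R}^n$ be any set whose convex hull has nonempty interior, let $1\le k\le n-1$, and consider only flats meeting this interior. We prove that $C$ is almost convex if and only if its sections of dimensions $k$ and $k+1$ are acyclic, in a Čech sense which covers all contractible sets. If $C$ is semialgebraic, dimension $k$ alone suffices. In general it does not: for $2\le k\le n-1$ we construct, using the axiom of choice, a set with no segments and with nonconvex closure whose $k$-dimensional sections are all empty or contractible. The positive results rest on a topological characterization of the almost convex functions among the proper functions having an affine minorant.

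**Keywords.** almost convex sets, almost convex functions, acyclic sections, Aumann's theorem, semialgebraic sets

**AMS subject classification (2020).** 52A30, 26B25, 14P10, 03E75

## 1 Introduction

Recognizing a convex set from its sections is an old theme of convex geometry. Aumann proved in [1] that a compact subset of $\mathbb{R}^n$, $n\ge2$, is convex when all its hyperplane sections are empty or acyclic. Kosiński gave related criteria in [11], and a criterion for compact sets in terms of half-spaces belongs to Kuiper's theory of tightness ([12]). Kanellopoulos treated compact subsets of locally convex spaces in [9]. The work closest to the present one is that of Montejano and Shchepin ([15]), which extends Aumann's theorem to weakly closed sets.

Almost convex sets, also called nearly convex, lie between a convex set and its closure. They occur in the work of Minty ([13]) and of Frenk and Kassay ([6]); for later developments see [2], [14] and [18]. Boţ, Kassay and Wanka showed in [5] that the perturbation approach to duality extends to almost convex problems. They also observed that a section of an almost convex set need not be almost convex, and that an almost convex function need not be quasiconvex, although its local minima are global.

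A topological property does survive in these examples. Sections through the relative interior are contractible, and so are nonempty strict sublevel sets. In this paper we ask whether this property characterizes almost convexity. For sets which affinely span $\mathbb{R}^n$, flats meeting the interior of the convex hull, and $1\le k\le n-1$, the answer has three parts.

- For arbitrary sets, acyclicity of the sections of the two dimensions $k$ and $k+1$ is equivalent to almost convexity (Theorem 3.1).
- For semialgebraic sets, bounded or not, the single dimension $k$ suffices (Theorem 3.2).
- For arbitrary sets and $k\ge2$, even contractibility of the $k$-dimensional sections does not make the closure convex (Theorem 4.1).

No closedness or semicontinuity is assumed anywhere. This is the point of the question, since a closed almost convex set is convex. The conclusion cannot be improved to convexity (Example 3.1).

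Several tools are borrowed. The successive refinements in Lemma 2.2 follow the proof of the Vietoris–Begle theorem ([3]). The counterexample is a transfinite construction in the tradition of Mazurkiewicz's two-point set. It is controlled by a Schanuel-type inequality for generic functions, of the kind studied by Zilber ([21]) and Wilkie ([20]), and by Hrushovski's idea of self-sufficient closure ([8]).

In Section 2 we characterize almost convexity by sublevel sets and half-spaces. Section 3 contains the two positive results on sections, and Section 4 the counterexample.

## 2 Almost convex sets and functions: half-spaces and sublevel sets

### 2.1 Almost convex sets and acyclic sets

**Definition 2.1** (cf. [5], [6]) *A set $C\subseteq\mathbb{R}^n$ is almost convex when $cl(C)$ is convex and $C$ contains $ri(cl(C))$. A function is almost convex when its epigraph is.*

By Lemma 2.9 of [2], $C$ is almost convex if and only if
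$$ri(conv(C))\subseteq C.\tag{1}$$

Homology is singular and cohomology is Čech. Both are reduced and have rational coefficients (see [17]). For nonempty compact sets $K\subseteq K'$ we write $K\prec K'$ if the inclusion induces the zero map in cohomology.

**Definition 2.2** *A nonempty set $X\subseteq\mathbb{R}^n$ is acyclic if for every nonempty compact $K\subseteq X$ there is a compact $K'\subseteq X$ with $K\prec K'$.*

For compact sets this is the usual notion. A nonempty semialgebraic set deformation retracts onto a compact triangulable subset, so it is acyclic exactly when its homology vanishes. Every contractible set is acyclic, by part (i) below.

**Lemma 2.1** *Let $X\subseteq\mathbb{R}^n$ be nonempty.*

*(i) If every compact subset of $X$ can be deformed within $X$ into an acyclic subset of $X$, then $X$ is acyclic.*

*(ii) Let $X^+,X^-,X^0$ be the intersections of $X$ with two opposite closed half-spaces and with their common boundary. Suppose that $X^0$ is acyclic. Then $X$ is acyclic if and only if $X^+$ and $X^-$ are.*

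*(iii) If $K\prec K'$ and $V\supseteq K'$ is open, there is an open $U$ with $K\subseteq U\subseteq V$ such that every cycle in $U$ bounds in $V$.*

**Proof:** (i). Let $h:K\times[0,1]\to X$ be the deformation. Choose $K_1\subseteq X$ with $h(K\times\{1\})\prec K_1$. By homotopy invariance, $K\prec h(K\times[0,1])\cup K_1$.

(ii). We use the superscripts for subsets of $X$ too. It suffices to consider compact sets $K$ meeting $X^0$.

Let $X$ be acyclic and $K\subseteq X^+$. Choose $K\prec K_1\subseteq X$ and $K_1^0\prec K_2\subseteq X^0$. A class on $K_1^+\cup K_2$ vanishes on $K_1^0$. By the Mayer–Vietoris sequence its restriction to $K_1^+$ extends to $K_1$, and hence vanishes on $K$. Thus $K\prec K_1^+\cup K_2\subseteq X^+$. The same argument applies to $X^-$.

Conversely, let $X^\pm$ be acyclic and $K\subseteq X$. Choose compact sets $K\subseteq K_1\subseteq K_2\subseteq X$ with $K^0\prec K_1^0$ and $K_1^\pm\prec K_2^\pm$. A class on $K_2$ vanishes on $K_1^\pm$, so on $K_1$ it is the Mayer–Vietoris coboundary of a class on $K_1^0$. The latter vanishes on $K^0$, and naturality gives $K\prec K_2$.

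(iii). Take a compact polyhedral neighbourhood $N\subseteq V$ of $K'$. Its cohomology is finite dimensional and restricts to zero on $K$. By continuity of Čech cohomology it restricts to zero on some open $U$ with $K\subseteq U\subseteq N$. By duality, $U\subseteq N$ induces the zero map in homology. ■

The next lemma is a Brouwer-type statement for families whose members need not be open or closed.

**Lemma 2.2** *Let $P=[-R,R]^n$, $R>0$, and let $Y_u\subseteq\mathbb{R}^n\times\mathbb{R}$ $(u\in P)$ be acyclic sets such that $\{u:K\subseteq Y_u\}$ is open in $P$ for every compact $K$. Suppose that $u^Tx>0$ whenever $u\in bd(P)$ and $(x,t)\in Y_u$. Then some $Y_u$ contains a point $(0,t)$.*

**Proof:** Call a nonempty finite set $\sigma\subseteq P$ *$\delta$-small* if its diameter is less than $\delta$. We claim that for every $j\ge0$ there are $\delta>0$ and nonempty compact sets $K(\sigma)$, indexed by the $\delta$-small sets with at most $j$ points, such that

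(a) only finitely many different sets $K(\sigma)$ occur;

(b) $K(\sigma)\subseteq Y_u$ whenever $u\in P$ and $\sigma$ lies in the open ball $B(u,\delta)$;

(c) $K^\partial(\sigma):=\bigcup_{\tau\subsetneq\sigma}K(\tau)\prec K(\sigma)$ whenever $\sigma$ has at least two points.

For $j=0$ there is nothing to prove. Assume the claim for $j$. The sets $K^\partial(\sigma)$, for $\delta$-small $\sigma$ with $j+1$ points, form a finite family. For each $w\in P$ and each member $K\subseteq Y_w$ of this family choose $K_w\subseteq Y_w$ with $K\prec K_w$, taking a singleton if $K=\emptyset$. There is an open neighbourhood $O_w\subseteq B(w,\delta)$ of $w$ in $P$ such that all these sets $K_w$ lie in $Y_u$ for $u\in O_w$.

Take a finite subcover, and $\delta'\le\delta$ such that every $\delta'$-ball of $P$ lies in one of its members. Given a $\delta'$-small $\sigma$ with $j+1$ points, choose a member $O_w$ containing the $\delta'$-ball around a point of $\sigma$. Then $\sigma\subseteq B(w,\delta)$, so $K^\partial(\sigma)\subseteq Y_w$ by (b). Setting $K(\sigma)=(K^\partial(\sigma))_w$ proves the claim for $j+1$, with $\delta'$ in place of $\delta$.

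Take $j=n+1$, triangulate $P$ with mesh less than $\min\{\delta,R\}$, and index simplices by their vertex sets. For a simplex $\sigma$ of $bd(P)$ put
$$\Gamma(\sigma)=\{x: v^Tx>0\text{ for all vertices }v\text{ of the simplices of }bd(P)\text{ containing }\sigma\}.$$
This set is open and convex, omits $0$, contains $\sigma$, and increases with $\sigma$. For the other simplices put $\Gamma(\sigma)=\mathbb{R}^n\setminus\{0\}$.

Suppose that the conclusion fails. Then $K(\sigma)\subseteq\Gamma(\sigma)\times\mathbb{R}$ by (b). Using (c) and Lemma 2.1 (iii), choose in order of decreasing dimension open sets $V(\sigma)$ with
$$K(\sigma)\subseteq V(\sigma)\subseteq\Gamma(\sigma)\times\mathbb{R},$$
such that every cycle in $\bigcup_{\tau\subsetneq\sigma}V(\tau)$ bounds in $V(\sigma)$. In order of increasing dimension we then obtain an augmentation preserving chain map sending each $\sigma$ to a singular chain in $V(\sigma)$.

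Project these chains to $\mathbb{R}^n$. The image of the fundamental cycle of $bd(P)$ bounds in $\mathbb{R}^n\setminus\{0\}$. But on $bd(P)$ both this chain map and the inclusion are carried by $\Gamma$, so they are chain homotopic in $\mathbb{R}^n\setminus\{0\}$ by the acyclic carrier theorem. Thus $bd(P)$ itself bounds in $\mathbb{R}^n\setminus\{0\}$, a contradiction. ■

### 2.2 Almost convex functions

For $f:\mathbb{R}^n\to\overline{\mathbb{R}}$, with conjugate $f^*$, and for $u\in\mathbb{R}^n$, $c\in\mathbb{R}$, put
$$S(u,c)=\{x: f(x)-u^Tx<c\}.$$

**Theorem 2.1** *Let $f$ be proper and have an affine minorant. The following statements are equivalent:*

*(i) $f$ is almost convex;*

*(ii) every nonempty $S(u,c)$ is star-shaped;*

*(iii) every nonempty $S(u,c)$ is acyclic;*

*(iv) for every continuous $\gamma:\mathbb{R}^n\to\mathbb{R}$ with $\gamma>-f^*$ there is a continuous $s:\mathbb{R}^n\to\mathbb{R}^n$ with $s(u)\in S(u,\gamma(u))$ for all $u$.*

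**Proof:** Let $D=ri(dom(f^{**}))=ri(conv(dom(f)))$. By Lemma 7.3 of [16],
$$ri(conv(epi(f)))=\{(x,t):x\in D,\ t>f^{**}(x)\}.$$
Hence, by (1), statement (i) means that $f=f^{**}$ on $D$.

Assume (i). By Corollary 7.3.1 of [16], a nonempty $S(u,c)$ contains a point $z\in D$. For $x\in S(u,c)$ the segment $(x,z]$ lies in $D$, and convexity of $f^{**}\le f$ shows that it lies in $S(u,c)$. This gives (ii), which implies (iii).

To get (iv), choose $z_w\in D\cap S(w,\gamma(w))$ for every $w$. Then $z_w\in S(u,\gamma(u))$ for $u$ near $w$. Since $f$ is convex on $D$, combining these points by a partition of unity gives $s$.

Now assume (iii) or (iv). Let $p\in D$ and $r>f^{**}(p)$. We have to show that $f(p)<r$. We may translate, subtract an affine minorant, and restrict $f$ to the affine hull of its domain, as these operations preserve (iii) and (iv). Leaving aside the trivial case of a one-point domain, we may therefore assume that $f\ge0$ and $p=0\in int(conv(dom(f)))$.

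The convex hull of finitely many points of $dom(f)$ contains a ball $B(0,\varepsilon)$. If $M$ is the largest value of $f$ at these points, then $-f^*(u)\le M-\varepsilon\|u\|$. Also $-f^*(u)\le f^{**}(0)<r$. Consequently
$$\gamma(u):=\min\{r,\ M+1-\varepsilon\|u\|\}>-f^*(u).$$
Put $R=(M+1)/\varepsilon$, $P=[-R,R]^n$, and consider the nonempty sets
$$Y_u=\{(x,t)\in epi(f): t-u^Tx<\gamma(u)\}.$$
For $u\in bd(P)$ and $(x,t)\in Y_u$ we have $u^Tx>t-\gamma(u)\ge0$. It suffices to find a point $(0,t)$ in some $Y_u$, because then $f(0)\le t<r$.

Under (iv), $u^Ts(u)>0$ on $bd(P)$. So $s$ has a zero by Brouwer's theorem, which gives such a point.

Under (iii), let $K\subseteq Y_u$ be nonempty and compact, and choose $c$ with $\max_K(t-u^Tx)<c<\gamma(u)$. Raising $t$ to $u^Tx+c$ deforms $K$ within $Y_u$ into a homeomorphic copy of $S(u,c)$. Hence $Y_u$ is acyclic by Lemma 2.1 (i). Since $\gamma$ is continuous, Lemma 2.2 applies. ■

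Statement (iv) says that the linearly perturbed problems have approximate solutions depending continuously on the perturbation. For best approximation by closed sets such selections are studied in [19].

**Corollary 2.1** *A set $C\subseteq\mathbb{R}^n$ is almost convex if and only if its intersection with every open half-space is empty or acyclic.*

**Proof:** For $C\ne\emptyset$ apply Theorem 2.1 to the indicator function $\delta_C$. The nonempty sets $S(u,c)$ are these intersections and $C$ itself. If the former are acyclic, so is $C$, since every compact set lies in an open half-space. ■

Acyclicity cannot be replaced by connectedness, nor by the local-global property of Theorem 2.3 of [5].

**Example 2.1** *(Connected sublevel sets are not enough.) Let $f$ be the indicator function of a circle in $\mathbb{R}^2$. All sets $S(u,c)$ are connected, and every local minimum of a linear function on the circle is global. Yet $f$ is not almost convex.*

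## 3 Sections by flats

Throughout this section $C\subseteq\mathbb{R}^n$ is a set with $\Omega:=int(conv(C))\ne\emptyset$. Any nonempty set has this property within its affine hull. A *$k$-flat* is an affine subspace of dimension $k$.

**Definition 3.1** *The set $C$ has property $(A_k)$ if $C\cap H$ is acyclic for every $k$-flat $H$ meeting $\Omega$.*

In particular, $(A_n)$ says that $C$ is acyclic.

### 3.1 Arbitrary sets

**Lemma 3.1** *Let $C$ have property $(A_k)$, $1\le k\le n-1$, and let $M$ be a $(k+1)$-flat through $p\in\Omega$. Then, relative to $M$, the point $p$ is interior to $conv(C\cap M)$, and $C\cap M$ has property $(A_k)$.*

**Proof:** If $p$ were not interior, separation would give hyperplanes of $M$ which miss $C$ and pass arbitrarily close to $p$, contrary to $(A_k)$. Every other interior point of $conv(C\cap M)$ lies strictly between $p$ and a point of $conv(C)$, and so belongs to $\Omega$. This gives the second assertion. ■

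**Theorem 3.1** *Let $C\subseteq\mathbb{R}^n$ satisfy $int(conv(C))\neq\emptyset$ and let $1\le k\le n-1$. Then $C$ is almost convex if and only if it has properties $(A_k)$ and $(A_{k+1})$.*

**Proof:** If $C$ is almost convex, every section through a point of $\Omega$ is star-shaped with respect to that point.

For the converse we must show that $\Omega\subseteq C$. By Lemma 3.1 we may assume that $k=n-1$, so that $C$ is acyclic. Let $\ell\ne0$ be linear, and suppose that $X=C\cap\{\ell>c\}$ is neither empty nor equal to $C$. Given a nonempty compact $K\subseteq X$, choose $c<d<\min_K\ell$. The hyperplane $\{\ell=d\}$ has points of $C$ strictly on both sides, so it meets $\Omega$. By Lemma 2.1 (ii), $C\cap\{\ell\ge d\}$ is an acyclic subset of $X$ containing $K$. Thus $X$ is acyclic, and Corollary 2.1 applies. ■

Convexity does not follow, even if supporting hyperplanes are tested as well.

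**Example 3.1** *(Nonconvex set with contractible sections.) Let $L\subseteq(0,1)^2$ be a nonconvex contractible polygon and $C=(0,1)^3\cup(L\times\{0\})$. This set is almost convex, so it is star-shaped, as are its sections by planes meeting the open cube. The only other plane meeting $C$ cuts out $L\times\{0\}$.*

### 3.2 Semialgebraic sets

We use three standard facts (see Sections 9.3 and 9.7 of [4] and Part I, Chapter 1 of [7]).

(F1) *Hardt triviality.* For a semialgebraic set $C$ and a linear function $\ell$ there is a finite set $Z\subseteq\mathbb{R}$ such that $\ell|_C$ is a topologically trivial fibration over each component of $\mathbb{R}\setminus Z$.

(F2) *Conic structure.* Given finitely many semialgebraic sets and a point $x$, every sufficiently small closed ball around $x$ is homeomorphic to the cone over its boundary. The vertex is $x$, and off the vertex each given set corresponds to the cone over its trace on the boundary.

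(F3) *Stratification and Thom's isotopy lemma.* The sphere has a finite smooth semialgebraic Whitney stratification compatible with any finitely many semialgebraic subsets. Transversal intersection with a submanifold preserves the Whitney conditions. Let $X$ be a closed Whitney stratified set, and let a smooth function $t$ have nonzero differential at $y\in X$ along the stratum of $y$. Then $y$ has a neighbourhood in $X$ of the form $U_0\times(-\eta,\eta)$, in which the second coordinate is $t-t(y)$ and the strata are products.

**Theorem 3.2** *Let $C\subseteq\mathbb{R}^n$ be semialgebraic with $int(conv(C))\ne\emptyset$ and let $1\le k\le n-1$. Then $C$ is almost convex if and only if it has property $(A_k)$.*

**Proof:** By Lemma 3.1 and Theorem 3.1 it suffices to show that $(A_{n-1})$ implies that $C$ is acyclic.

*Step 1: a generic direction.* Identify $\mathbb{R}^n$ with the open hemisphere $\{(y_0,y')\in S^n:y_0>0\}$ through $x=y'/y_0$. Stratify $S^n$ as in (F3), compatibly with $C$, this hemisphere and the equator. Call $x\in\mathbb{R}^n$ *critical* for $u$ if $u$ is orthogonal to the tangent space at $x$ of its stratum.

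The pairs $(x,u)$ with $x$ critical for $u$ form a semialgebraic set of dimension $n$. Hence, for $u$ in an open dense set, there are finitely many critical points, given locally by smooth functions $x_i(u)$, each staying in one stratum. By criticality, the gradient of $u\mapsto u^Tx_i(u)$ is $x_i(u)$. So the difference of two critical values has nonzero gradient, and on an open dense set these values are distinct.

By Sard's theorem, for almost every $u$, zero is a regular value of $y\mapsto u^Ty'$ on each stratum of the equator. Fix $u\ne0$ with both properties, put $\ell(x)=u^Tx$, and let
$$X=\{(y,t)\in S^n\times\mathbb{R}: y_0\ge0,\ u^Ty'=ty_0\}.$$
The hypersurface $u^Ty'=ty_0$ is transversal to $S\times\mathbb{R}$ for every stratum $S$, so $X$ is Whitney stratified. We identify its part $y_0>0$, which is the graph of $\ell$, with $\mathbb{R}^n$. Then $t:X\to\mathbb{R}$ is a proper extension of $\ell$. The strata in $y_0=0$ are products with $\mathbb{R}$ and carry no critical points of $t$. Thus every level $X_c=X\cap\{t=c\}$ is compact and contains at most one critical point.

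*Step 2: short slabs.* Write $C_J=C\cap\ell^{-1}(J)$ and $C_c=C_{\{c\}}$. By $(A_{n-1})$, the set $I=\ell(C)$ is an interval and $C_c$ is acyclic for $c\in int(I)$. If $c\in I$ is an endpoint, all points of $C_c$ are critical, so $C_c$ is a singleton.

Take $Z$ from (F1), and $c<d$ in $I$ with $(c,d]\cap Z=\emptyset$. We claim that $W=C_{[c,d]}$ is acyclic.

At a noncritical point $y\in X_c$ take coordinates $(w,\tau)\in U_0\times(-\eta,\eta)$ as in (F3), with $\eta<d-c$. Let $b$ be a continuous function with values in $[0,1]$, compactly supported in this neighbourhood and equal to $1$ near $y$. For $a\in\{0,\eta/2\}$ consider the homotopy
$$(w,\tau)\mapsto\big(w,\ \tau+s\,b(w,\tau)(a-\tau)\big),\qquad 0\le s\le1,\tag{2}$$
extended by the identity. It maps $W$ into $W$.

Suppose first that $C_c$ contains no critical point. Given a compact $K\subseteq W$, cover $K\cap C_c$ by finitely many of the sets $\{b>0\}$, and apply the corresponding homotopies with $a=\eta/2$ in succession. They deform $K$ into $C_{(c,d]}\cong C_d\times(c,d]$, which is acyclic. The claim follows from Lemma 2.1 (i).

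Suppose next that $C_c$ contains a critical point $x$. Apply (F2) to $C$, $\{\ell=c\}$ and $\{\ell>c\}$, in a ball on which $\ell<d$. Shrinking along the rays of the cone gives a homotopy, supported in this ball, which collapses a neighbourhood of $x$ to $x$. It maps $X_c$ into itself, and it maps $W$ into itself because $x\in C$.

Cover the rest of the compact set $X_c$ by finitely many of the sets $int\{b=1\}$. Apply the corresponding homotopies (2) with $a=0$, which fix $X_c$ pointwise, and then the conic one. The resulting map sends a neighbourhood of every point of $X_c$ into $X_c$. Since $t$ is proper, $C_{[c,c+\varepsilon]}$ is deformed within $W$ into $C_c$ for some $\varepsilon>0$. By (F1), $W$ can first be deformed into $C_{[c,c+\varepsilon]}$, keeping that set fixed. Lemma 2.1 (i) again proves the claim.

*Step 3: gluing.* By symmetry the claim also holds when $[c,d)\cap Z=\emptyset$. Every nondegenerate compact interval $J\subseteq I$ splits into finitely many intervals of these two kinds, so $C_J$ is acyclic by Lemma 2.1 (ii). Every compact subset of $C$ lies in some $C_J$. Hence $C$ is acyclic. ■

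## 4 A counterexample: contractible sections of one dimension

In this section we show that semialgebraicity cannot be dropped from Theorem 3.2 when $k\ge2$. Let $B$ be the open unit ball of $\mathbb{R}^n$ and $\mathfrak c$ the cardinality of the continuum.

**Theorem 4.1** *Let $2\le k\le n-1$ and $0<r<1$. There is a set $C\subseteq D:=\{x\in\mathbb{R}^n:r<\|x\|<1\}$ which contains no nondegenerate segment and meets every $k$-flat intersecting $B$ in a nonempty contractible set. In particular, $C$ has property $(A_k)$, but $cl(C)$ is not convex.*

A conclusion about closures, as in the Closure Theorem of [15], therefore needs some hypothesis beyond contractibility of the hyperplane sections. The set constructed here is not closed, and we neither use nor re-examine the results of [15].

Each section of $C$ will be a comb, consisting of a punctured sphere and a family of curves crossing it. Removing a point forces us to remove teeth in all sections through that point, and these removals force further ones. We choose the teeth so generically that this process never reaches any of the punctured spheres.

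### 4.1 Generic functions

Let $T=[-1,1]^{k+1}$ and let $\mathcal X$ be the open ball of radius $\eta$ about $0$ in $C^1(T)$. A $C^1$-small perturbation of the identity of a sphere is a diffeomorphism. We may thus fix $\eta\in(0,1/2)$ so small that, for every $\Phi\in\mathcal X^k$,
$$(\theta,s)\mapsto\left(\frac{\theta+\Phi(\theta,s)}{\|\theta+\Phi(\theta,s)\|},\ s\right)\tag{3}$$
is a homeomorphism of $S^{k-1}\times(0,1)$ onto itself.

A *pair* is an element $(\varphi,\xi)\in\mathcal X\times T$. Its *entries* are the coordinates of $\xi$ and the number $\varphi(\xi)$. The transcendence degree of a set of pairs is that of their entries.

**Lemma 4.1** *There is a set $\mathcal P\subseteq\mathcal X$ of cardinality $\mathfrak c$ such that any $N$ distinct pairs in $\mathcal P\times T$ have transcendence degree at least $N$ over $\mathbb{Q}$.*

**Proof:** Fix $N,q\ge1$, a map $i:\{1,\dots,N\}\to\{1,\dots,q\}$, and an algebraic set $V\subseteq(\mathbb{R}^{k+1}\times\mathbb{R})^N$ of dimension less than $N$, defined over $\mathbb{Q}$. Let $V'$ consist of the points $(\xi_j,y_j)_j\in V$ for which all $\xi_j\in T$ and the $(i(j),\xi_j)$ are distinct. We show that
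$$\mathcal M=\{\varphi\in\mathcal X^q:\ (\xi_j,\varphi_{i(j)}(\xi_j))_j\in V'\text{ for some }\xi\in T^N\}$$
is meagre.

Near each point of $V'$, interpolation provides an $N$-dimensional space $E$ of $q$-tuples of polynomials on which $L_\xi:b\mapsto(b_{i(j)}(\xi_j))_j$ is a bijection onto $\mathbb{R}^N$. Write $V'$ as a countable union of compact sets $V_\nu$, each served by one such space.

The corresponding subset $\mathcal M_\nu\subseteq\mathcal M$ is closed in $\mathcal X^q$. For fixed $\varphi$, the elements $b\in E$ with $\varphi+b\in\mathcal M_\nu$ lie in the image of $V_\nu$ under the locally Lipschitz map
$$(\xi,y)\mapsto L_\xi^{-1}\big((y_j-\varphi_{i(j)}(\xi_j))_j\big).$$
This image has measure zero in $E$, since $\dim V<N$. So $\mathcal M_\nu$ is nowhere dense.

There are countably many sets $\mathcal M$, and $\mathcal X$ is a perfect Polish space. By Mycielski's theorem (Theorem 19.1 of [10]) there is a Cantor set $\mathcal P\subseteq\mathcal X$ such that no tuple of distinct elements of $\mathcal P$ lies in any $\mathcal M$. The assertion follows, because a point of transcendence degree less than $N$ lies in some $V$. ■

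From now on all pairs belong to $\mathcal P\times T$. A pair is *inside* a field if all its entries belong to that field.

**Lemma 4.2** *Let $S\subseteq\mathbb{R}$ and $\mathcal P_0\subseteq\mathcal P$ have cardinality less than $\mathfrak c$. There is a field $\mathbb F$ with $S\subseteq\mathbb F\subseteq\mathbb{R}$ such that*

*(i) every real number algebraic over $\mathbb F$ belongs to $\mathbb F$;*

*(ii) $\varphi(\xi)\in\mathbb F$ for $\varphi\in\mathcal P_0$ and $\xi\in T\cap\mathbb F^{k+1}$;*

*(iii) any $N$ distinct pairs, none inside $\mathbb F$, have transcendence degree at least $N$ over $\mathbb F$;*

*(iv) fewer than $\mathfrak c$ pairs are inside $\mathbb F$.*

**Proof:** For a finite set $G\subseteq\mathbb{R}$ and a finite set $Y$ of pairs, the integer
$$d(G,Y)=\operatorname{trdeg}\mathbb{Q}(G,Y)-|Y|$$
is nonnegative by Lemma 4.1. For each $G$ choose a minimizer $Y_G$. Close $S$ under the field operations, the operations in (i) and (ii), and the adjunction of the entries of $Y_G$ for finite subsets $G$. This gives a field $\mathbb F$ of cardinality less than $\mathfrak c$.

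Let $Y$ be as in (iii). Choose a finite $G\subseteq\mathbb F$ such that $Y$ has the same transcendence degree over $\mathbb{Q}(G)$ as over $\mathbb F$. The pairs of $Y_G$ are inside $\mathbb F$, so $Y\cap Y_G=\emptyset$. The inequality $d(G,Y_G\cup Y)\ge d(G,Y_G)$ then says that $Y$ has transcendence degree at least $N$ over $\mathbb{Q}(G,Y_G)$, and hence over $\mathbb{Q}(G)$. This proves (iii).

By Lemma 4.1, only finitely many pairs are inside each finitely generated subfield of $\mathbb F$. This gives (iv). ■

### 4.2 The construction

Enumerate the $k$-flats meeting $B$ as $(H_\alpha)_{\alpha<\mathfrak c}$, without repetition, and the nondegenerate closed segments in $D$ as $([a_\alpha,b_\alpha])_{\alpha<\mathfrak c}$. Write $H_\alpha=z_\alpha+E_\alpha(\mathbb{R}^k)$, where $z_\alpha$ is the point of least norm and $E_\alpha$ is a linear isometry.

We choose functions $\varphi_{\alpha,1},\dots,\varphi_{\alpha,k+3}\in\mathcal P$ by transfinite recursion, and put
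$$t_{\alpha,i}=\tfrac12+\varphi_{\alpha,k+i}(0)\in(0,1),\qquad i=1,2,3.$$
At stage $\alpha$ let $\mathcal P_0$ consist of the functions already chosen, and let $S$ consist of the coordinates of $z_\beta,E_\beta,a_\beta,b_\beta$ for $\beta\le\alpha$. Let $\mathbb F_\alpha$ be given by Lemma 4.2. By part (iv) we can choose $k+3$ distinct unused functions which occur in no pair inside $\mathbb F_\alpha$.

These choices determine the following objects, where we temporarily omit the index $\alpha$. Let $\rho=\sqrt{1-\|z\|^2}$, and let $e_1$ be the first unit vector of $\mathbb{R}^k$.

- If $\|z\|\le r$, put $z'=z$ and $\rho'=\sqrt{r^2-\|z\|^2}$.
- If $\|z\|>r$, put $z'=z+t_1\rho Ee_1$ and $\rho'=0$.

In both cases
$$\psi(\theta,s)=(1-s)(z'+\rho'E\theta)+s(z+\rho E\theta)$$
is a homeomorphism of $S^{k-1}\times(0,1)$ onto $\Delta:=(H\cap D)\setminus\{z'\}$. Let $\chi$ be its inverse. Define $g:\Delta\to S^{k-1}$ by composing $\chi$ with the first component of (3), where $\Phi=(\varphi_1,\dots,\varphi_k)$.

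The *pole* is the point $\psi(e_1,t_2)$. The *spine* $\Sigma$ is the round sphere $\psi(S^{k-1}\times\{t_2\})$ with the pole removed. The *seeds* of index $\alpha$ are the pole, the point $a+t_3(b-a)$, and, when $\|z\|>r$, the point $z'$.

A *chain* is a sequence $x_0,\dots,x_m$, $m\ge0$, together with indices $\beta_1,\dots,\beta_m$, such that $x_0$ is a seed and, for $1\le l\le m$,
$$x_{l-1},x_l\in\Delta_{\beta_l},\qquad g_{\beta_l}(x_{l-1})=g_{\beta_l}(x_l),\qquad x_l\notin\Sigma_{\beta_l}.\tag{4}$$

**Lemma 4.3** *No chain ends on a spine.*

**Proof:** Suppose that a chain ends on $\Sigma_\gamma$. Take one of least length. Its points are distinct and consecutive indices $\beta_l$ differ, since otherwise it could be shortened. Let $\alpha$ be the largest among $\gamma$, the $\beta_l$ and the index of the seed. Put
$$\mathbb F=\mathbb F_\alpha,\qquad t_i=t_{\alpha,i},\qquad\mathbb F'=\mathbb F(t_1,t_2,t_3).$$

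Apply Lemma 4.2 (iii), including the three pairs $(\varphi_{\alpha,k+i},0)$. It shows that $t_1,t_2,t_3$ are algebraically independent over $\mathbb F$, and that

$(*)$ any $N$ distinct pairs $(\varphi_{\beta,i},\xi)$ with $\beta\le\alpha$ and $i\le k$, none inside $\mathbb F$, have transcendence degree at least $N$ over $\mathbb F'$.

The flats $H_\beta$, $\beta\le\alpha$, are defined over $\mathbb F$. The seeds, spines and maps $\psi_\beta$ are defined over $\mathbb F$ for $\beta<\alpha$, and over $\mathbb F'$ for $\beta=\alpha$. As $\chi_\beta$ is semialgebraic, $\chi_\beta(x)$ is algebraic over the field generated by $x$ and the coefficients of $\psi_\beta$.

Each seed of index $\alpha$ lies on a line defined over $\mathbb F$, at a parameter transcendental over $\mathbb F$. So it lies neither in $\mathbb F^n$ nor on a spine of smaller index. Moreover, $\Sigma_\alpha$ contains no point with coordinates in $\mathbb F(t_1,t_3)$, since otherwise $t_2$ would be algebraic over that field. Every seed of index at most $\alpha$ has such coordinates, except the pole of index $\alpha$, which is not on $\Sigma_\alpha$. It follows that $m\ge1$.

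Put $v_l=g_{\beta_l}(x_l)$ and consider the abstract path with vertices
$$x_0,\ v_1,\ x_1,\ \dots,\ v_m,\ x_m.$$
To the edge between $v_l$ and $x\in\{x_{l-1},x_l\}$ attach the $k$ pairs $(\varphi_{\beta_l,i},\chi_{\beta_l}(x))$, $1\le i\le k$. All the attached pairs are distinct.

Call this edge *old* if $\beta_l<\alpha$ and $x\in\mathbb F^n$. By Lemma 4.2 (i) and (ii), both vertices of an old edge have coordinates in $\mathbb F$. If the edge is not old, none of its pairs is inside $\mathbb F$. For $\beta_l=\alpha$ this holds by the choice of the functions. For $\beta_l<\alpha$ it holds because $\chi_{\beta_l}(x)\in\mathbb F^{k+1}$ would give $x\in\mathbb F^n$.

If all edges were old, we would have $x_0,x_m\in\mathbb F^n$, and the index $\alpha$ would not occur at all. Hence there is a maximal run of $e\ge1$ consecutive edges which are not old. By $(*)$, its pairs have transcendence degree at least $ek$ over $\mathbb F'$.

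We now bound this degree from above. If $\chi_{\beta_l}(x)=(\theta,s)$, the $k$ function values on the corresponding edge form a vector $\lambda v_l-\theta$ with $\lambda\in\mathbb{R}$. So all entries of the run are algebraic over the field generated over $\mathbb F'$ by its vertices and by $e$ numbers $\lambda$. The vertices contribute as follows.

- The first vertex is $x_0$ or belongs to an old edge. It contributes $0$.
- Each of the $e-1$ inner vertices lies on $S^{k-1}$ or in the intersection of two distinct $k$-flats defined over $\mathbb F$. It contributes at most $k-1$.
- The last vertex belongs to an old edge or is $x_m$. By (4), $\gamma\ne\beta_m$. Thus $x_m$ lies in the flat $H_\gamma\cap H_{\beta_m}$, of dimension at most $k-1$, and on a sphere defined over $\mathbb F'$. Since a sphere contains no line and $k\ge2$, the last vertex contributes at most $k-2$.

The total is at most
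$$e+(e-1)(k-1)+(k-2)=ek-1,$$
a contradiction. ■

**Proof of Theorem 4.1:** Let $A$ be the set of last points of chains, and put $C=D\setminus A$. All seeds belong to $A$. Hence $C$ contains no nondegenerate segment, and $C\cap H_\alpha=\Delta_\alpha\setminus A$.

Use (3) to identify $\Delta_\alpha$ with $S^{k-1}\times(0,1)$, with $g_\alpha$ as first coordinate. Let $v$ be the first coordinate of the pole. The spine becomes $(S^{k-1}\setminus\{v\})\times\{t_{\alpha,2}\}$, and it lies in $C$ by Lemma 4.3.

By (4), if a fibre of $g_\alpha$ meets $A$, then all its points off the spine belong to $A$. In particular the whole fibre over $v$ does. Therefore
$$C\cap H_\alpha=\Sigma_\alpha\cup\big(\Theta\times(0,1)\big)$$
for some $\Theta\subseteq S^{k-1}\setminus\{v\}$. Moving the second coordinate linearly to $t_{\alpha,2}$ deformation retracts this set onto $\Sigma_\alpha\cong\mathbb{R}^{k-1}$. So it is contractible.

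Finally, every hyperplane meeting $B$ contains some $H_\alpha$, and therefore meets $C$. By separation, $0\in cl(conv(C))$. Since $0\notin cl(C)$, the set $cl(C)$ is not convex. ■

The construction uses a well-ordering of the reals, but not the continuum hypothesis. We do not know whether Theorem 3.2 remains true for Borel sets.
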